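\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bn}{\mathbf{n}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\gtil}{\widetilde G}\newcommand{\cG}{\mathcal G}\newcommand{\res}{\mathsf{Res}}
\DeclareMathOperator{\prox}{prox}\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\gap}{gap}\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\sat}{sat}
\newtheorem{theorem}{Theorem}[section]
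\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Anytime Last-Iterate Rates for Stochastic Variational Inequalities:\\ One Logarithm per Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study stochastic variational inequalities in $\R^d$ when one point is played per round, one unbiased sample is observed there, and every played point has to be accurate. For monotone problems, Kim and Alacaoglu bounded the root mean square of the gradient mapping at round $t$ by $O(t^{-1/4})$. We prove that, for every fixed $d$, the optimal rate is $t^{-1/2}(\log t)^{d/2+o(1)}$. The upper bound permits unbounded constraint sets, quadratically growing variance, and nonmonotone problems that are $\rho$-cohypomonotone with any $\rho<1/L$. The lower bound applies to all randomized algorithms, already for unconstrained monotone problems with bounded variance. For the same nonmonotone class, we also give a single-loop method with the dimension-free rate $O(t^{-1/3}\log t)$ for the tangent residual.
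\end{abstract}

\section{Introduction}
Given an $L$-Lipschitz operator $G\colon\R^d\to\R^d$ and a proper, closed, convex function $r$, we look for a point $\bz^\star$ with
\begin{equation}\label{eq:inc}
0\in F(\bz^\star),\qquad F=G+\partial r.
\end{equation}
This variational inequality (VI) describes saddle points, Lagrangian formulations of constrained programs, and Nash equilibria of convex games.

Our feedback model comes from repeated games. In round $t$, the algorithm plays a point $\bz_t$ and receives one noisy evaluation of $G(\bz_t)$. It has no other access to $G$. An \emph{anytime last-iterate} guarantee bounds the error of $\bz_t$ for all $t$. Every point used for exploration is therefore subject to the guarantee. We ask how fast the error can decay under this requirement.

\paragraph{Optimality measures.} We use the gradient mapping and the tangent residual,
\[
\cG(\bz)=L\big(\bz-\prox_{r/L}(\bz-G(\bz)/L)\big),\qquad \res(\bz)=\dist(0,F(\bz)).
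\]
They satisfy $\|\cG(\bz)\|\le\res(\bz)$, and both sides equal $\|G(\bz)\|$ if $r=0$. When $r$ is the indicator of a set $Z$ and $\mathcal U\subseteq Z$ is compact, we also consider $\gap_{\mathcal U}(\bz)=\max_{\bu\in\mathcal U}\langle G(\bz),\bz-\bu\rangle$.

\begin{table}[t]
\centering\small
\begin{tabular}{lllcc}
\toprule
Result & Problem class & Anytime rate and measure & Dimension-free & Single-loop\\
\midrule
\cite{ZLS26} & convex-concave & $O(t^{-1/5})$, gap & \checkmark & \checkmark\\
\cite{SYL26} & monotone, $r=0$ & $O(t^{-1/4})$, operator norm & \checkmark & \checkmark\\
\cite{KA26} & monotone & $O(t^{-1/4})$, grad.\ mapping & \checkmark & \checkmark\\
\midrule
Theorem \ref{th:main} & $\rho<1/L$ & $t^{-1/2}(\log t)^{d/2+o(1)}$, grad.\ mapping & $\times$ & $\times$\\
Theorem \ref{th:lower} & monotone, $r=0$ & lower bound $t^{-1/2}(\log t)^{d/2-o(1)}$ & -- & --\\
Theorem \ref{th:free} & $\rho<1/L$ & $O(t^{-1/3}\log t)$, tangent residual & \checkmark & \checkmark\\
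\bottomrule
\end{tabular}
\caption{Anytime last-iterate guarantees without variance reduction. The parameter $\rho$ is defined in Assumption \ref{as:1}. Monotone problems have $\rho=0$.}
\end{table}

\paragraph{Related works.} The closest result is \cite[Theorem 2.1]{KA26}, by Kim and Alacaoglu. For monotone $G$ and under Assumption \ref{as:2} below, their single-call Halpern method satisfies
\begin{equation}\label{eq:KA}
\sqrt{\E\|\cG(\bz_t)\|^2}=O\big(((L+B)\|\bz_0-\bz^\star\|+\sigma)\,t^{-1/4}\big).
\end{equation}
This carried the rate of \cite{SYL26} over to constrained problems, where the earlier anytime rate was $t^{-1/5}$ \cite{ZLS26}. For cocoercive operators, stochastic approximation without anchoring has the rate $\widetilde O(t^{-1/4})$ \cite{TCS26}.

If only a designated output has to be accurate, $\widetilde O(\varepsilon^{-2})$ samples suffice \cite{CL24,Ala26,JLZ26,YL26}. For example, Lee and Kim \cite{LK26} obtain the mean-square residual $O(T^{-1}\log^3T)$ from a budget of $T$ samples, in any dimension. One logarithm is known to be necessary \cite{FSS19,LK26}. These output guarantees do not extend to the points queried along the way. Anytime $O(t^{-1/2})$ rates are available when a mean-square Lipschitz sample can be evaluated at two points \cite{KA26,LK26}, which our model excludes.

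Beyond monotonicity, the range $\rho<1/L$ was reached in \cite{AKW24,AK26} by inexact resolvent iterations, with $\widetilde O(\varepsilon^{-4})$ samples. Extending fixed-query guarantees to nonmonotone problems is raised as a question in \cite[Section 5]{KA26} and \cite[Section 8]{LK26}.

\paragraph{Context and Contributions.} We determine the best anytime mean-square error in every fixed dimension, up to powers of $\log\log t$. In the sense of Theorems \ref{th:main} and \ref{th:lower}, it lies between constant multiples of
\[
\frac{(\log t)^d}{t\,(\log\log t)^{d+1}}\qquad\text{and}\qquad\frac{(\log t)^d\log\log t}{t}.
\]
Thus the exponent $1/4$ in \eqref{eq:KA} becomes $1/2$, and each dimension costs one logarithm in mean square. In particular, no bound of the form $\mathrm{poly}(d,\log t)/t$ is possible. For $d\ge4$, playing accurate points is strictly harder than reporting one.

The method behind the upper bound has nested loops and a constant that grows rapidly with $d$. We therefore complement it with Theorem \ref{th:free}. That result keeps the single loop and the dimension-free constant of \eqref{eq:KA}, improves its rate, and allows nonmonotone problems.

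\subsection{Assumptions}
\begin{assumption}\label{as:1}
The function $r$ is proper, closed and convex, $G$ is $L$-Lipschitz, and \eqref{eq:inc} has a solution $\bz^\star$. For some $0\le\rho<1/L$, the operator $F$ is $\rho$-cohypomonotone:
\[
\langle\bu-\bu',\bz-\bz'\rangle\ge-\rho\|\bu-\bu'\|^2\qquad\text{whenever }\bu\in F(\bz),\ \bu'\in F(\bz').
\]
\end{assumption}
Fix $\bz_0\in\dom r$, and let $\E_t$ denote expectation given everything before the sample of round $t$. We use the Blum--Gladyshev condition in the form of \cite{KA26}.
\begin{assumption}\label{as:2}
For all $t\ge0$, $\E_t\gtil(\bz_t,\xi_t)=G(\bz_t)$ and $\E_t\|\gtil(\bz_t,\xi_t)-G(\bz_t)\|^2\le B^2\|\bz_t-\bz_0\|^2+\sigma^2$.
\end{assumption}
Our randomized algorithms need the usual i.i.d.\ version of this oracle.
\begin{assumption}\label{as:3}
The $\xi_t$ are i.i.d.\ and independent of the algorithm's own randomness, and the two conditions of Assumption \ref{as:2} hold at every fixed point $\bz$.
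\end{assumption}

\paragraph{Notation.} Let $Z$ be the closure of $\dom r$. All points we play lie in $Z$. Set
\[
\kappa=\frac{1-\rho L}{2}\in\Big(0,\frac12\Big],\qquad \eta=\frac{1-\kappa}{L},
\]
and let $S>0$ satisfy $S\ge\|\bz_0-\bz^\star\|+\sigma/L$. Constants $C$ depend only on $\kappa$ and on an upper bound for $B/L$. Constants $C_d$ may also depend on $d$. Both may change from line to line.

The map $\Psi_\bx(\bw)=\prox_{\eta r}(\bx-\eta G(\bw))$ is a $(1-\kappa)$-contraction. Its fixed point $J(\bx)$ is the resolvent of $\eta F$ at $\bx$. As in \cite{BMW21,AKW24}, we work with $R(\bx)=\bx-J(\bx)$. Lemma \ref{lem:res} shows that
\begin{equation}\label{eq:R}
R(\bx)\in\eta F(J(\bx)),\qquad R(\bz^\star)=0,\qquad\langle R(\bx)-R(\by),\bx-\by\rangle\ge\kappa\|R(\bx)-R(\by)\|^2.
\end{equation}
In particular, $R$ is monotone and $1/\kappa$-Lipschitz.

\section{A Single-Call Search Algorithm}\label{sec:search}
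Call $\|\cG(\bw)\|^2$ the \emph{cost} of playing $\bw$ once. At a point with residual $g$, about $\sigma^2/g^2$ samples reveal the direction of the operator to constant accuracy. These samples cost about $\sigma^2$ in total, whatever $g$ is. We therefore search for a zero of $R$ using few approximate directions.

Algorithm \ref{alg:1} organizes this search in epochs. Its subroutines are defined in Sections \ref{sec:dir} and \ref{sec:bis}. It produces a base sequence $\bw_0=\bz_0,\bw_1,\bw_2,\dots$, with one sample at each term.

To pass from total cost to a bound at each round, we use a \emph{random clock}. Draw $\lambda$ uniformly from $(1/2,1]$ once, and play
\begin{equation}\label{eq:clock}
\bz_t=\bw_{\lceil\lambda t\rceil}.
\end{equation}
If an index repeats, the repeated sample is discarded. This is an online form of the random-iterate rule of \cite{GL13}.

\begin{algorithm}[h]
\caption{Nested search with sampled directions}\label{alg:1}
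\begin{algorithmic}[1]
\REQUIRE $\bz_0,L,B,\rho,S$. Set $\tau_k=24^{k-d}/5$ for $0\le k\le d$, $m=\lceil\kappa^{-1}\log(4/\tau_0)\rceil$, and $Q_0=\bz_0+[-2S,2S]^d$.
\FOR{$e=2,3,\dots$}
\STATE $T=2^{2^e}$, \ $n=\lceil\log_{4/3}(5\cdot3^d\sqrt{dT}/\tau_0)\rceil$, \ $N=(dn+1)^d$, \ $\delta=1/(8N(m+\log_2T))$.
\STATE Run $\textsc{Search}(Q_0,\{1,\dots,d\},4S)$, restarting whenever it returns. Interrupt after $T$ plays in total.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following theorem is our main result. It is proved in Appendix \ref{app:1}.
\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1} and \ref{as:3} hold. For every $t\ge1$, Algorithm \ref{alg:1} with the clock \eqref{eq:clock} satisfies
\[
\sqrt{\E\|\cG(\bz_t)\|^2}\le C_d\,LS\,\sqrt{\frac{\log^d(t+16)\,\log\log(t+16)}{t}}.
\]
\end{theorem}
\begin{corollary}\label{cor:gap}
If in addition $r$ is the indicator of $Z$, then for every compact $\mathcal U\subseteq Z$,
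\[
\E\gap_{\mathcal U}(\bz_t)=O\big(t^{-1/2}(\log t)^{d/2}(\log\log t)^{1/2}\big).
\]
\end{corollary}
\begin{remark}
If no valid $S$ is known, use $S=e$ in epoch $e$. Only finitely many epochs have an invalid value, and they play bounded points. The same proof then gives the rate of Theorem \ref{th:main} times $\log\log t$, with a problem-dependent constant.
\end{remark}

\subsection{Application to Repeated Games}
Consider a game with compact convex action sets, in which each loss is convex in its player's own action. Let $G$ stack the individual gradients, and suppose that our assumptions hold. The total gain available from unilateral deviations at $\bz$ is at most $\gap_Z(\bz)$. By Corollary \ref{cor:gap}, its expectation at the profile played in round $t$ is $\widetilde O(t^{-1/2})$. Summing over rounds bounds the regret along the joint play by $\widetilde O(\sqrt T)$, compared with $O(T^{3/4})$ in \cite{KA26}. Algorithm \ref{alg:1} requires the players to pool their feedback. Algorithm \ref{alg:2} below splits across players and needs no communication.

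\subsection{The Cost of One Direction}\label{sec:dir}
Set $\varepsilon_j=2^{-j}\sqrt d\,S/\kappa$ and $v=(1+11B/(\kappa L))\varepsilon_0$. The estimator $\textsc{Mean}(\bw,\varepsilon)$ is the median of means \cite{NY83}. It plays $\bw$ in $\lceil8\log(d/\delta)\rceil$ groups of $\lceil4dv^2/\varepsilon^2\rceil$ rounds, averages $\eta\gtil$ within each group, and returns the coordinatewise median. We say that it \emph{fails} if its output is farther than $\varepsilon$ from $\eta G(\bw)$.

For $\bx\in Q_0$, the procedure $\textsc{Direction}(\bx)$ sets $\bw^0=\proj_Z\bx$ and takes three steps.
\begin{enumerate}
\item For stages $j=0,1,\dots$, compute
$\hat g_j=\|\bx-\bw^0\|+\|\bw^0-\prox_{\eta r}(\bx-\textsc{Mean}(\bw^0,\varepsilon_j))\|$.
Stop at the first $j$ with $\hat g_j\ge4\varepsilon_j$.
\item Let $\mathcal B$ be the ball with center $\bw^0$ and radius $10\varepsilon_j/\kappa$. For $0\le i<m$, set
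\[
\bw^{i+1}=\proj_{\mathcal B}\prox_{\eta r}\big(\bx-\textsc{Mean}(\bw^i,\kappa\tau_0\varepsilon_j/4)\big).
\]
\item Return $\hat\bn(\bx)=(\bx-\bw^m)/\|\bx-\bw^m\|$, or $0$ if $\bw^m=\bx$.
\end{enumerate}
Sampling until a cut is justified is an idea from bandit convex optimization \cite{AFH13}. Here it matters that step 1 does not move, since moving at every stage could cost another logarithm. Write $\bn(\bx)=R(\bx)/\|R(\bx)\|$.

\begin{lemma}\label{lem:dir}
Let Assumptions \ref{as:1} and \ref{as:3} hold, and consider a call of $\textsc{Direction}(\bx)$ in an epoch of length $T$.
\begin{enumerate}
\item[(a)] It plays points of $Z$ within distance $11\varepsilon_0/\kappa$ of $\bz_0$. It starts at most $m+\log_2T$ estimates, and each fails with conditional probability at most $\delta$.
\item[(b)] If it returns and no estimate fails, then $\|R(\bx)\|\ge\varepsilon_0/\sqrt T$ and $\|\hat\bn(\bx)-\bn(\bx)\|\le\tau_0$.
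\item[(c)] Given the past, its expected cost until it returns or is interrupted is at most $C_dL^2S^2\log(1/\delta)$.
\end{enumerate}
\end{lemma}

\subsection{Bisection with Inexact Directions}\label{sec:bis}
An inexact cut can be useless on a long and thin set. We avoid such sets by shrinking all coordinates at the same pace, and we obtain each cut from a search with one coordinate fewer. Recursive bisection with $O(\log^d(1/\varepsilon))$ exact evaluations is known for fixed points in the maximum norm \cite{SS03}. Our version has to tolerate a fixed angular error.

The input of $\textsc{Search}(Q,I,\varrho)$ is a box $Q$ whose sides have length at most $\varrho$, and length zero outside the index set $I$. If $I=\emptyset$, it calls \textsc{Direction} at the only point of $Q$ and returns that point. If $k=|I|\ge1$, it sets $P=Q$ and $s=\varrho$, and performs the following sweep $n$ times.
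\begin{enumerate}
\item Let $\mathbf c$ be the center of $P$, and let $P^+=Q\cap(P+[-s,s]^d)$.
\item For each $i\in I$, compute $\bx=\textsc{Search}(P^+\cap\{u_i=c_i\},I\setminus\{i\},3s)$, and let $\hat\bn$ be the direction obtained at $\bx$. If $|\hat n_i|\le13\tau_{k-1}$, return $\bx$. Otherwise, intersect $P$ with $\{\bu:\operatorname{sign}(\hat n_i)(u_i-c_i)\le s/4\}$.
\item Replace $s$ by $3s/4$.
\end{enumerate}
After the last sweep, it calls \textsc{Direction} at the center of $P$ and returns that point.

\begin{lemma}\label{lem:search}
Let Assumption \ref{as:1} hold. A run of $\textsc{Search}(Q_0,\{1,\dots,d\},4S)$ makes at most $N$ calls of \textsc{Direction}. If the run returns, one of these calls violates the conclusion of Lemma \ref{lem:dir}(b).
\end{lemma}
Hence a run without failures lasts until the end of the epoch and pays for at most $N$ directions.

\section{A Matching Lower Bound}
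An algorithm in this section is any rule that starts at $\bz_0=0$ and chooses $\bz_t$ as a measurable function of a random seed and the samples at $\bz_0,\dots,\bz_{t-1}$. It may know all parameters, including $T$.

\begin{theorem}\label{th:lower}
For each $d\ge1$, there is $c_d>0$ with the following property. Fix $L,D,\sigma>0$, and let $T$ be sufficiently large in terms of $d,L,D,\sigma$. For every algorithm, there are a monotone $L$-Lipschitz operator $G$ on $\R^d$ with a zero of norm at most $D$, an oracle satisfying Assumption \ref{as:3} with $B=0$, and a round $1\le t\le T$ such that
\[
\E\|G(\bz_t)\|^2\ge\frac{c_d\,\sigma^2}{t}\cdot\frac{(\log T)^d}{(\log\log T)^{d+1}}.
\]
In particular, for $a<d$, no algorithm achieves $\E\|G(\bz_t)\|^2=O(t^{-1}\log^a(t+1))$ uniformly over this class.
\end{theorem}
The proof is in Appendix \ref{app:lower}. In the hard instance, coordinate $i$ hides a threshold that varies rapidly with the earlier coordinates. Its signal is much weaker than that of coordinate $i+1$. Observing it is therefore affordable only after threshold $i+1$ has been located, and this forces $d$ nested searches.

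The case $d=1$ is a noisy binary search, as in \cite{FSS19}. Two nested searches underlie the lower bound for Tarski fixed points in \cite{EPRY20}. Hiding information behind rare oracle outcomes is an idea of \cite{ACD23}.

\section{A Halpern Method with Resolvent Tracking}\label{sec:free}
We now turn to guarantees that do not depend on $d$. In Algorithm \ref{alg:2}, the sequence $\by_k$ is a stochastic Halpern iteration \cite{Hal67} for $R$, and $\bx_k$ is its moving average. The played point $\bw_k$ tracks $J(\bx_k)$. Constraints enter through Robinson's normal map \cite{Rob92}. The method needs neither $\sigma$ nor $S$.

\begin{algorithm}[h]
\caption{A single-call Halpern method with resolvent tracking}\label{alg:2}
\begin{algorithmic}[1]
\REQUIRE $\bz_0$, an offset $n_0$, and ratios $\theta_k$. Set $\alpha_k=(k+n_0)^{-2/3}$, $\beta_k=2/(k+n_0)$, $\gamma_k=\theta_k\alpha_k$.
\STATE Play $\bw_0=\bz_0$. Set $\bp_1=\bz_0-\eta\gtil(\bw_0)$ and $\bx_1=\by_1=\bz_0$.
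\FOR{$k=1,2,\dots$}
\STATE Play $\bw_k=\prox_{\eta r}(\bp_k)$ and observe one sample $\gtil(\bw_k)$.
\STATE $\bp_{k+1}=(1-\alpha_k)\bp_k+\alpha_k(\bx_k-\eta\gtil(\bw_k))$
\STATE $\bx_{k+1}=(1-\alpha_k)\bx_k+\alpha_k\by_k$
\STATE $\by_{k+1}=(1-\beta_k)\by_k+\beta_k\bz_0-\gamma_k(\bp_k-\bw_k+\eta\gtil(\bw_k))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:free}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\bz_t=\bw_t$. There is an offset $n_0$, depending only on $\kappa$ and an upper bound for $B/L$, such that Algorithm \ref{alg:2} satisfies the following for every $t\ge1$.
\begin{enumerate}
\item[(i)] If $\theta_k=\kappa^3/(400\log(k+n_0))$, then $\sqrt{\E\,\res(\bw_t)^2}\le CLS\,t^{-1/3}\log(t+1)$.
\item[(ii)] If $\theta_k=\kappa^3/400$, then $\sum_{t/2<k\le t}\E\,\res(\bw_k)^2\le CL^2S^2t^{1/3}$.
\end{enumerate}
\end{theorem}
For monotone $G$, we may use $L+B$ as the Lipschitz constant. Part (i) then has the same dependence on the problem parameters as \eqref{eq:KA}, under the same assumptions and without internal randomization. Part (ii) lets one algorithm achieve both of our rates.

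\begin{corollary}\label{cor:both}
Under Assumptions \ref{as:1} and \ref{as:3}, there is a single-call algorithm that satisfies the bound of Theorem \ref{th:main} together with $\sqrt{\E\|\cG(\bz_t)\|^2}\le CLS\,t^{-1/3}$, for all $t\ge1$.
\end{corollary}

\subsection{Three Lemmas}
Define
\[
\mu_k=\beta_k/\gamma_k,\quad H_k(\by)=R(\by)+\mu_k(\by-\bz_0),\quad \bq_k=\bp_k+\eta G(\bw_k),\quad\zeta_k=\eta(\gtil(\bw_k)-G(\bw_k)).
\]
Since $\Psi_{\bq_k}(\bw_k)=\bw_k$, we have $J(\bq_k)=\bw_k$. Consequently,
\begin{equation}\label{eq:y}
\eta\,\res(\bw_k)\le\|R(\bq_k)\|,\qquad\by_{k+1}=\by_k-\gamma_k\big(H_k(\by_k)+R(\bq_k)-R(\by_k)+\zeta_k\big).
\end{equation}
With $\Pi(\bx)=\bx-\eta G(J(\bx))$, the tracking errors are $\be_k=\bp_k-\Pi(\bx_k)$ and $\bh_k=\by_k-\bx_k$. Set
\[
W_k=\E\|\be_k\|^2+2\kappa^{-3}\E\|\bh_k\|^2,\qquad a_k^2=\E\|H_k(\by_k)\|^2,\qquad\nu_k=\E\|\zeta_k\|^2.
\]
The next lemmas hold in the setting of Theorem \ref{th:free}, for both choices of $\theta_k$.

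\begin{lemma}\label{lem:track}
We have $W_1\le2S^2/\kappa^2$, $\E\|\bq_k-\by_k\|^2\le5W_k$, and
\[
W_{k+1}\le(1-\kappa\alpha_k/2)W_k+4\kappa^{-3}\theta_k^2\alpha_ka_k^2+2\alpha_k^2\nu_k.
\]
\end{lemma}
The \emph{reference sequence started at $j$} is given by $\bar\by_j=\by_j$ and $\bar\by_{k+1}=\bar\by_k-\gamma_kH_k(\bar\by_k)$.
\begin{lemma}\label{lem:ref}
For $k\ge j$, we have $\|H_k(\bar\by_k)\|\le\|H_j(\by_j)\|+(\mu_j-\mu_k)(2S+\|\by_j-\bz_0\|)$. If $j=1$, then also $\|\bar\by_k-\bz^\star\|\le S$ and $\|H_k(\bar\by_k)\|\le S\mu_k/(\kappa\mu_1)$.
\end{lemma}
\begin{lemma}\label{lem:comp}
For $k\ge j$, let $\Delta_k=\E\|\by_k-\bar\by_k\|^2$ and $\chi_k^2=\E\|H_k(\by_k)-H_k(\bar\by_k)\|^2$. Then
\[
\Delta_{k+1}\le\Big(1-\frac{3\beta_k}4\Big)\Delta_k-\frac{\kappa\gamma_k}6\chi_k^2+\frac{8\gamma_k}\kappa W_k+\gamma_k^2\nu_k.
\]
\end{lemma}

\subsection{Outline of the Analysis}
Comparison with a noiseless sequence comes from \cite{SYL26,KA26}. Those works control the residual through the distance between the two sequences. We use the negative term $\chi_k^2$ instead. For $j=1$, it bounds the average of $a_k^2$ over $(t/2,t]$ by $CS^2\mu_t^2$, which gives (ii). For (i), we restart the reference sequence $O(\log t)$ times, halving the remaining time at each restart. Restarted noiseless trajectories were used for last-iterate bounds in \cite{TCS26}. Appendix \ref{app:2} contains the full proof.

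\section{Conclusions}
In dimension $d$, the optimal anytime mean-square error at the played points is $t^{-1}(\log t)^{d+o(1)}$, both for monotone problems and for cohypomonotone problems with $\rho<1/L$. The power of $\log\log t$ remains open, as does the joint dependence on $d$ and $t$ when $d$ grows. We do not know whether uncoupled players can attain the rate of Theorem \ref{th:main}. The constants in both algorithms are large, and we make no claim about practical performance.

\appendix
\section{Analysis of Algorithm \ref{alg:1}}\label{app:1}
\begin{proof}[Proof of Theorem \ref{th:main}]
Consider epoch $e$, of length $T=2^{2^e}$. By Lemmas \ref{lem:dir} and \ref{lem:search}, a run of \textsc{Search} returns only if one of its estimates fails. Given the past, this has probability at most $N(m+\log_2T)\delta=1/8$. The expected number of runs is thus at most $2$, and the expected number of calls of \textsc{Direction} is at most $2N$.

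Whether a call is started is determined by its past. Hence Lemma \ref{lem:dir}(c) bounds the expected cost of the epoch by
\[
2N\,C_dL^2S^2\log(1/\delta)\le C_dL^2S^2\,2^{ed}e,
\]
where we used $n\le C_d2^e$. Every epoch that meets the first $t$ base rounds has $2^{2^e}\le\max\{16,t^2\}$. Summing over these epochs gives
\begin{equation}\label{eq:cum}
\sum_{k=1}^t\E\|\cG(\bw_k)\|^2\le C_dL^2S^2\log^d(t+16)\log\log(t+16).
\end{equation}
Given $\lambda$, the samples passed to the base algorithm are i.i.d.\ with a law that does not depend on $\lambda$. So $(\bw_k)$ is independent of $\lambda$. The index $\lceil\lambda t\rceil$ lies in $(t/2,t]$ and takes each value with probability at most $2/t$. Therefore
\begin{equation}\label{eq:avg}
\E\|\cG(\bz_t)\|^2\le\frac2t\sum_{t/2<k\le t}\E\|\cG(\bw_k)\|^2,
\end{equation}
and \eqref{eq:cum} finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dir}}
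\begin{proof}
(a) Each $\bw^{i+1}$ is a convex combination of $\bw^0\in Z$ and a point of $\dom r$, so it lies in $Z$. Also, $\|\bw^0-\bz_0\|\le2\sqrt dS\le\varepsilon_0$ and $\|\bw^i-\bw^0\|\le10\varepsilon_0/\kappa$. This proves the distance bound, and shows that $\eta\gtil$ has variance at most $v^2$ at every played point.

By Chebyshev's inequality, a given coordinate of a group mean has error above $\varepsilon/\sqrt d$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the groups with probability at most $\delta/d$. A union bound over coordinates gives the failure probability. Stage $j$ takes at least $4^j$ rounds, so at most $2+\log_4T\le\log_2T$ stages are started.

(b) Let $g=\|\bx-\bw^0\|+\|\bw^0-\Psi_\bx(\bw^0)\|$. As $J(\bx)\in Z$, both $\|\bx-\bw^0\|$ and $\|\bw^0-J(\bx)\|$ are at most $\|R(\bx)\|$. The contraction property gives
\[
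\kappa\|\bw^0-J(\bx)\|\le\|\bw^0-\Psi_\bx(\bw^0)\|\le2\|\bw^0-J(\bx)\|.
\]
Together with $\|R(\bx)\|\le\|\bx-\bz^\star\|/\kappa\le3\varepsilon_0$, this yields
\begin{equation}\label{eq:g}
\kappa\|R(\bx)\|\le g\le3\|R(\bx)\|\le9\varepsilon_0.
\end{equation}
Without failures, $|\hat g_j-g|\le\varepsilon_j$ at every stage. At the stopping stage we get $g\ge3\varepsilon_j$. We also get $g\le10\varepsilon_j$, from the preceding stage or, if $j=0$, from \eqref{eq:g}. Hence
\[
\varepsilon_j\le\|R(\bx)\|\le10\varepsilon_j/\kappa.
\]
Since $4^j\le T$, the first claim follows. Moreover $J(\bx)\in\mathcal B$, so
\[
\|\bw^{i+1}-J(\bx)\|\le(1-\kappa)\|\bw^i-J(\bx)\|+\kappa\tau_0\varepsilon_j/4.
\]
The choice of $m$ gives $\|(\bx-\bw^m)-R(\bx)\|\le\tau_0\|R(\bx)\|/2$. Normalization at most doubles this relative error.

(c) By \eqref{eq:R} and Lemma \ref{lem:res}, every point $\bw$ satisfies
\[
\|\cG(\bw)\|\le\|R(\bx)\|/\eta+3L\|\bw-J(\bx)\|\le5Lg/\kappa+3L\|\bw-\bw^0\|.
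\]
Let $\jmath$ be the last stage started. The call lasts at most $C_d4^{\jmath}\log(1/\delta)$ rounds and stays within $10\varepsilon_\jmath/\kappa$ of $\bw^0$. Regardless of failures, its cost is thus at most
\[
C_dL^2(4^\jmath g^2+\varepsilon_0^2)\log(1/\delta).
\]
This settles the case $g=0$. Otherwise, let $j_0\ge0$ be the first index with $5\varepsilon_{j_0}\le g$. Minimality of $j_0$, or \eqref{eq:g} if $j_0=0$, gives $4^{j_0}g^2\le100\varepsilon_0^2$. Step 1 continues past a stage $j\ge j_0$ only if its estimate fails. Thus $\Pr(\jmath\ge j_0+i)\le8^{-i}$ for $i\ge0$, and $\E[4^\jmath g^2]\le200\varepsilon_0^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:search}}
\begin{proof}
Every cut retains $\mathbf c$, so the procedure is well defined for arbitrary answers. The largest number of calls with $|I|=k$ satisfies $N_0=1$ and $N_k\le knN_{k-1}+1$. Hence $N_d\le N$.

Suppose that all calls satisfy the conclusion of Lemma \ref{lem:dir}(b). We show by induction on $k=|I|$ that the point $\bx\in Q$ returned by $\textsc{Search}(Q,I,\varrho)$ satisfies
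\begin{equation}\label{eq:inv}
\langle\bn(\bx),\bx-\bu\rangle\le\tau_k\varrho\qquad\text{for all }\bu\in Q.
\end{equation}
The case $k=0$ is immediate. For $k\ge1$, Brouwer's theorem applied to $\bu\mapsto\proj_Q(\bu-R(\bu))$ gives $\bx^Q\in Q$ with $\langle R(\bx^Q),\bu-\bx^Q\rangle\ge0$ for all $\bu\in Q$. By monotonicity of $R$,
\begin{equation}\label{eq:minty}
\langle\bn(\bx),\bx-\bx^Q\rangle\ge0\qquad\text{at every queried }\bx\in Q.
\end{equation}
We maintain that $\bx^Q\in P$, and that the sides of $P$ have length at most $s$ at the start of each sweep. Let $\bx$ be the result of the recursive call for coordinate $i$, and write $\bn=\bn(\bx)$ and $\tau=\tau_{k-1}$.

\emph{A cut is made.} Then $|n_i|\ge12\tau$, and $n_i$ has the sign of $\hat n_i$. Let $\bu$ be $\bx^Q$ with coordinate $i$ replaced by $c_i$. This point lies in the slice that was searched. By \eqref{eq:minty} and the induction hypothesis,
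\[
n_i(x^Q_i-c_i)\le\langle\bn,\bx-\bu\rangle\le3\tau s.
\]
So the cut retains $\bx^Q$. It reduces side $i$ to length at most $3s/4$.

\emph{The point $\bx$ is returned.} Then $|n_i|\le14\tau$. Every $\bu'\in P^+$ has $|u'_i-c_i|\le3s/2$, so $\langle\bn,\bx-\bu'\rangle\le3\tau s+21\tau s=\tau_ks$. For $\bu\in Q$, take $\bu'=\bx^Q+(s/\varrho)(\bu-\bx^Q)\in P^+$. By \eqref{eq:minty},
\[
(s/\varrho)\langle\bn,\bx-\bu\rangle\le\langle\bn,\bx-\bu'\rangle\le\tau_ks,
\]
which is \eqref{eq:inv}.

\emph{All sweeps are completed.} Now $s=(3/4)^n\varrho$, and the center $\bx$ satisfies $\|\bx-\bx^Q\|\le\sqrt ds$. For $\bu\in Q$,
\[
\langle R(\bx),\bx-\bu\rangle\le\langle R(\bx),\bx-\bx^Q\rangle+\langle R(\bx)-R(\bx^Q),\bx^Q-\bu\rangle\le\sqrt ds\|R(\bx)\|+ds\varrho/\kappa.
\]
Divide by $\|R(\bx)\|\ge\sqrt dS/(\kappa\sqrt T)$, and use that $\varrho\le4\cdot3^dS$ throughout the recursion. This gives $\langle\bn(\bx),\bx-\bu\rangle\le5\cdot3^d\sqrt{dT}s\le\tau_0\varrho$ and completes the induction.

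If the outermost run returned $\bx$, we could apply \eqref{eq:inv} to $\bu=\bz^\star-S\bn(\bx)\in Q_0$. As $\langle\bn(\bx),\bx-\bz^\star\rangle\ge0$, this would give $S\le4S\tau_d=4S/5$, a contradiction.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}
We prove Theorem \ref{th:lower}. Notation is local to this appendix. Here $C_d$ depends only on $d$, and $o(1)$ refers to $T\to\infty$, uniformly over algorithms. Let $A=c_d(\log T)^d/(\log\log T)^{d+1}$ with $c_d\le1$. Suppose for contradiction that some algorithm satisfies, on every admissible instance,
\begin{equation}\label{eq:hyp}
\E\|G(\bz_t)\|^2\le A\sigma^2/t\qquad(1\le t\le T).
\end{equation}
Then \eqref{eq:hyp} also holds on average over a random admissible instance.

\subsection{The Instance}
Set
\[
N=(\log T)^{d+2},\quad M=(\log T)^{d+3},\quad K=T^{1/(20d)},\quad g_i=\sigma K^{i-1}\sqrt{N/T},\quad p_i=dg_i^2/\sigma^2.
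\]
Note that $p_i=o(1)$ for $i\le d$. Let $n$ be the largest integer with $M^{n+1}\le K$, so that $n\ge\log T/(C_d\log\log T)$. We use the coordinates $x_i=K^{4i}z_i$.

The \emph{nodes of level $i$} are the points $v$ of the lattice $\prod_{j<i}K^{j-i}\mathbb Z$, with weights
\[
\varphi_v(\bx)=\prod_{j<i}\max\{0,1-K^{i-j}|x_j-v_j|\}.
\]
Level 1 has a single node, of weight $1$. At each level, the weights sum to one and at most $2^{d-1}$ are positive. Nodes of positive weight are \emph{adjacent} to $\bx$. A node of largest weight, chosen by a fixed rule, is \emph{dominant}.

Each node has \emph{digits} $\omega_{v,1},\dots,\omega_{v,n}$. All digits are independent and uniform on $[-1,1]$. Define
\[
h_i^k(\bx)=x_i-\sum_{v\text{ of level }i}\varphi_v(\bx)\sum_{l=1}^kM^{-l}\omega_{v,l},\qquad h_i=h_i^n,\qquad\vartheta_i=x_i-h_i.
\]
The threshold $\vartheta_i$ depends only on $x_1,\dots,x_{i-1}$. It satisfies $|\vartheta_i|\le1/4$ and is $K^{i-j}$-Lipschitz in $x_j$. With $\sat(s)=\max\{-1,\min\{1,s\}\}$, let
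\[
G_i(\bz)=g_i\big(x_i+\sat(M^nh_i(\bx))\big).
\]

\emph{Admissibility.} Let $\Delta$ denote differences between two points. For some $s_i\in[0,K]$, we have $\Delta G_i/g_i=\Delta x_i+s_i(\Delta x_i-\Delta\vartheta_i)$. Completing a square, and using Cauchy--Schwarz for the second bound,
\[
\frac{\Delta G_i\,\Delta x_i}{g_i}\ge(\Delta x_i)^2-\frac K4(\Delta\vartheta_i)^2,\qquad(\Delta\vartheta_i)^2\le\sum_{j<i}(2K^2)^{i-j}(\Delta x_j)^2.
\]
For $K\ge4$, it follows that
\[
\langle\Delta G,\Delta\bz\rangle\ge\frac{g_1}K\sum_jK^{-3j}(\Delta x_j)^2\Big(1-\frac K4\sum_{l\ge1}(2/K)^l\Big)\ge0.
\]
Next, $|\Delta G_i|\le2dg_iK^{4d+1}\|\Delta\bz\|$, so the Lipschitz constant is at most $2d^{3/2}g_1K^{5d}=o(1)$. Given the earlier coordinates, $G_i$ changes sign on $x_i\in[-1,1]$. Solving for one coordinate after another gives a zero with $\|\bz^\star\|\le\sqrt dK^{-4}=o(1)$.

\emph{The oracle.} Let $Y_i=\sat(x_i)+\sat(M^nh_i(\bx))$. Then $|Y_i|\le2$ and $g_i|Y_i|\le|G_i|$. Using fresh independent variables $U_i$, uniform on $[0,1]$, return
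\[
\gtil_i(\bz)=g_i(x_i-\sat(x_i))+\frac{g_i}{p_iY_i}\mathbf 1\{U_i<p_iY_i^2\},
\]
where the last term is zero if $Y_i=0$. Each coordinate is unbiased and has variance at most $g_i^2/p_i=\sigma^2/d$. For large $T$, every realization of the digits is therefore admissible.

\emph{Depths.} Let $k_i(\bx)$ be the first $k\in\{1,\dots,n-1\}$ with $|h_i^k(\bx)|>M^{-k}$, or $n$ if there is none. Since $|h_i-h_i^k|\le M^{-k}/2$,
\begin{equation}\label{eq:depth}
k_i=k<n\ \Longrightarrow\ |h_i|>M^{-k}/2,\qquad\qquad k_i=k\ge2\ \Longrightarrow\ |h_i|\le2M^{1-k}.
\end{equation}
In the first case, $\sat(M^nh_i)$ equals the sign of $h_i^k$. So in all cases, $Y_i$ is determined by $\bx$ and the first $k_i(\bx)$ digits of the adjacent nodes. Using $|\vartheta_i|\le1/4$, we also get
\begin{equation}\label{eq:large}
k_i(\bx)<n\ \Longrightarrow\ |G_i(\bz)|\ge g_i/2.
\end{equation}

\subsection{Revealing the Digits}
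Let $\bx_t$ be the rescaled play in round $t$. We reveal digits as follows. Let $\bar Y_{t,i}$ be the maximum of $|Y_i(\bx_t)|$ over all values of the digits not revealed before round $t$. Round $t$ has a \emph{look at level $i$} if $U_{t,i}<p_i\bar Y_{t,i}^2$. In that case, we reveal digits $1,2,\dots$ of all adjacent level-$i$ nodes, one index at a time, and stop at index $k_i(\bx_t)$.

Without a look, the indicator in $\gtil_i$ vanishes. With a look, $Y_i$ becomes known. Hence $\bx_t$ is measurable with respect to the $\sigma$-algebra $\mathcal H_t$ generated by the seed, the earlier uniform variables, and the earlier revelations. Each decision to reveal a digit uses only the seed, the uniform variables and digits already revealed. Given $\mathcal H_t$, the unrevealed digits are therefore still independent and uniform, and they are independent of $(U_{t,i})_i$.

\begin{lemma}\label{lem:rev}
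We have $\bar Y_{t,i}^2\le2^{2d+5}\,\E[Y_i(\bx_t)^2\mid\mathcal H_t]$.
\end{lemma}
\begin{proof}
Condition on $\mathcal H_t$ and write $\bx=\bx_t$. If $|x_i|\ge1/2$, then $Y_i$ does not depend on the digits. Otherwise, $Y_i$ is the projection of $X=x_i+M^nh_i$ onto $[x_i-1,x_i+1]$, so
\[
\min\{|X|,1/2\}\le|Y_i|\le\min\{|X|,3/2\}.
\]
Write $X=b_0+\sum_eb_e\omega_e$ as a sum over the unrevealed digits of adjacent nodes. We may assume that there is such a digit and, by symmetry, that $b_0\ge0$. The coefficients of each node decay geometrically, so $\sum_e|b_e|\le2^d\max_e|b_e|$.

With probability $1/4$, the term with the largest coefficient is at least $\max_e|b_e|/2$. Independently, the other random terms have a nonnegative sum with probability at least $1/2$. When both happen, $|X|\ge2^{-d-1}\max|X|$, and hence $|Y_i|\ge2^{-d-1}\bar Y_{t,i}$.
\end{proof}

Call a round $0\le t\le T$ \emph{active} if it has a look or if $t=T$. Lemma \ref{lem:rev} and \eqref{eq:hyp} give
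\begin{equation}\label{eq:active}
\Pr(t\text{ is active})\le\sum_ip_i\E\bar Y_{t,i}^2\le C_dA/t\qquad(1\le t<T).
\end{equation}

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(a)] There are at most $N$ active rounds.
\item[(b)] We have $k_1(\bx_T)=n$, and no round $t\le T/N^2$ has a look at level 1.
\item[(c)] If round $t$ has a look at level $i<d$, then $k_{i+1}(\bx_t)=n$.
\item[(d)] If $t$ is active and $k_i(\bx_t)\ge3$, then some round $t'<t$ has a look at level $i$ and satisfies
\[
k_i(\bx_{t'})\ge k_i(\bx_t)-2,\qquad|x_{t',j}-x_{t,j}|\le2K^{j-i}\quad\text{for all }j<i.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:active}, the expected number of active rounds is at most $C_d(\log T)^{d+1}=o(N)$.

(b) By \eqref{eq:hyp} and \eqref{eq:large}, $\Pr(k_1(\bx_T)<n)\le4A/N=o(1)$. An early look at level 1 has probability at most $4p_1(1+T/N^2)=o(1)$.

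(c) A look requires $U_{t,i}<4p_i$. This event is independent of $\bx_t$ and the digits. For $t\ge1$, \eqref{eq:hyp} and \eqref{eq:large} bound the probability of a violation at $(t,i)$ by
\[
4p_i\cdot\frac{4A\sigma^2}{tg_{i+1}^2}=\frac{16dA}{tK^2}.
\]
The sum over $t$ and $i$ is $o(1)$, as is the probability of a look in round $0$.

(d) Condition on $\mathcal H_t$ and $(U_{t,i})_i$, which determine whether $t$ is active. Let $v$ be the dominant level-$i$ node at $\bx_t$. Let $l$ be the index of its first unrevealed digit, with $l=n+1$ if there is none.

The event $k_i(\bx_t)\ge l+2$ requires $l\le n-2$ and $|h_i^{l+1}(\bx_t)|\le M^{-l-1}$. The uniform variable $\omega_{v,l}$ enters $h_i^{l+1}$ with a coefficient of size at least $2^{-d}M^{-l}$. So this event has conditional probability at most $2^d/M$. The probability that it occurs at some level in some active round is at most $C_d(\log T)^{d+1}/M=o(1)$.

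If it does not occur, digit $k_i(\bx_t)-2$ of $v$ was revealed by an earlier look at level $i$, say in round $t'$. This gives the bound on $k_i(\bx_{t'})$. The distance bound holds because $v$ is adjacent to both points.
\end{proof}

\subsection{Counting the Active Rounds}
\begin{proof}[Proof of Theorem \ref{th:lower}]
Work on the event of Lemma \ref{lem:good}. Let $\mathcal A$ be the set of positive multiples of $5$ that are at most $n-2$, and fix $(a_1,\dots,a_d)\in\mathcal A^d$. We walk backward in time through active rounds, in phases $i=1,\dots,d$.

Phase $i$ starts at a round with $k_i=n$. For $i=1$, this is round $T$, by (b). As long as $k_i\ge a_i+2$, we move to the earlier round supplied by (d). At least one step is taken, and time decreases at each step. The phase thus ends at a look at level $i$ with $k_i\in\{a_i,a_i+1\}$. By \eqref{eq:depth}, this round satisfies
\[
M^{-a_i-1}/2<|h_i|\le2M^{1-a_i}.
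\]
If $i<d$, it also has $k_{i+1}=n$ by (c), so the next phase can start there.

A step in phase $i$ changes each $h_j$ with $j<i$ by at most
\[
\sum_{l\le j}K^{j-l}\cdot2K^{l-i}\le2d/K.
\]
By (a), the whole walk has at most $N$ steps. After phase $j$, the total change of $h_j$ is therefore at most $2dN/K\le M^{-n}\le M^{-a_j-2}$. The walk ends at an active round $t$ with
\[
M^{-a_j-2}<|h_j(\bx_t)|<M^{-a_j+2}\qquad\text{for all }j=1,\dots,d.
\]
These intervals are disjoint for distinct elements of $\mathcal A$. Different vectors in $\mathcal A^d$ thus lead to different rounds.

Each such round has $|h_1|<M^{-3}$, and hence $k_1\ge3$ by \eqref{eq:depth}. By (d), it comes after a look at level 1. By (b), it is later than $T/N^2$. With probability at least $1/2$, there are consequently at least $|\mathcal A|^d$ active rounds in $(T/N^2,T]$. Comparing with \eqref{eq:active},
\[
\frac12\Big\lfloor\frac{n-2}5\Big\rfloor^d\le1+C_dA(1+2\log N)\le1+C_d\,c_d\Big(\frac{\log T}{\log\log T}\Big)^d.
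\]
Since $n\ge\log T/(C_d\log\log T)$, this is false when $c_d$ is small and $T$ is large.
\end{proof}

\section{Analysis of Algorithm \ref{alg:2}}\label{app:2}
All second moments below are finite, by Lipschitz continuity and Assumption \ref{as:2}. We use the parameter estimates of Fact \ref{fact} throughout. The symbol $C_0$ denotes constants of type $C$ that do not depend on $n_0$.

\begin{proof}[Proof of Theorem \ref{th:free}]
\emph{Step 1: boundedness.} Start the reference sequence at $j=1$. Nonexpansiveness of the proximal map gives $\|\bw_k-J(\bx_k)\|\le\|\be_k\|$. By Lemmas \ref{lem:ref} and \ref{lem:res},
\[
\|\bw_k-\bz_0\|\le S+\|\be_k\|+(\|\bh_k\|+\|\by_k-\bar\by_k\|+S)/\kappa.
\]
Assumption \ref{as:2} and Lemma \ref{lem:ref} then give
\begin{equation}\label{eq:nu}
\nu_k\le C_0(S^2+W_k+\Delta_k),\qquad a_k^2\le2\chi_k^2+CS^2\mu_k^2.
\end{equation}
Let $V_k=\Delta_k+40\theta_kW_k/\kappa^2$. Since $\theta_k$ is nonincreasing, Lemmas \ref{lem:track} and \ref{lem:comp} with \eqref{eq:nu} yield
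\begin{align*}
V_{k+1}\le{}&V_k-\frac{3\beta_k}4\Delta_k-\frac{12\gamma_k}\kappa W_k-\Big(\frac\kappa6-\frac{320\theta_k^2}{\kappa^5}\Big)\gamma_k\chi_k^2\\
&+CS^2\gamma_k\mu_k^2+C_0\gamma_k\alpha_k(S^2+W_k+\Delta_k).
\end{align*}
Choose $n_0$ so large that $C_0\alpha_k\le\kappa/8$ and $C_0\alpha_k^2\le\beta_k/4$ for all $k$. Using $\alpha_k\le\mu_k^2$ and $20\theta_k\beta_k/\kappa^2\le\gamma_k$, we obtain
\begin{equation}\label{eq:V}
V_{k+1}\le(1-\beta_k/2)V_k-\frac{\kappa\gamma_k}{12}(\chi_k^2+W_k)+CS^2\beta_k\mu_k.
\end{equation}
As $\mu_k\le1$, induction gives $V_k\le CS^2$. Hence $\E\|\by_k-\bz_0\|^2\le CS^2$, and $a_k\le CS$ because $R$ is Lipschitz. Lemma \ref{lem:track} and \eqref{eq:nu} now give $W_{k+1}\le(1-\kappa\alpha_k/4)W_k+CS^2\alpha_k$. So $W_k\le CS^2$ and $\nu_k\le CS^2$.

\emph{Step 2: averages.} Multiply \eqref{eq:V} by $k+n_0$ and telescope to get
\[
\sum_{k\le t}\frac{\chi_k^2+W_k}{\mu_k}\le CS^2\Big(1+\sum_{k\le t}\mu_k\Big)\le CS^2t\mu_t.
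\]
With \eqref{eq:nu}, this implies
\begin{equation}\label{eq:win}
\sum_{t/2<k\le t}(a_k^2+W_k)\le CS^2t\mu_t^2.
\end{equation}
By \eqref{eq:y}, Lemma \ref{lem:track} and Step 1,
\begin{equation}\label{eq:fin}
\E\,\res(\bw_k)^2\le CL^2(a_k^2+W_k+S^2\mu_k^2).
\end{equation}
For constant $\theta_k$, we have $\mu_t\le Ct^{-1/3}$, and (ii) follows.

\emph{Step 3: the last iterate.} Take $\theta_k$ as in (i). Fix $T$ and let $A=\max_{k\le T}a_k/\mu_k$. Since $\theta_k^2\mu_k^2=4\alpha_k$, Lemma \ref{lem:track} gives, for $k\le T$,
\[
W_{k+1}\le(1-\kappa\alpha_k/2)W_k+(16A^2/\kappa^3+CS^2)\alpha_k^2.
\]
Induction with $\alpha_{k+1}\ge(1-\kappa\alpha_k/4)\alpha_k$ shows that
\begin{equation}\label{eq:W}
W_k\le(64A^2/\kappa^4+CS^2)\alpha_k\qquad(k\le T).
\end{equation}
Let $t/2<j<t\le T$, and start the reference sequence at $j$, so that $\Delta_j=0$. Summing Lemma \ref{lem:comp} from $j$ to $t$ and using $\gamma_j\alpha_j\le4\gamma_t\alpha_t$ gives
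\[
\sum_{k=j}^t\chi_k^2\le\frac{24}{\kappa}(t-j+1)\,\alpha_t\Big(\frac{512A^2}{\kappa^5}+CS^2\Big).
\]
At least $(t-j+1)/3$ integers lie in $((j+t)/2,t]$. One of them, say $j'$, therefore satisfies
\[
\chi_{j'}\le\sqrt{\alpha_t}\Big(\frac{192A}{\kappa^3}+CS\Big)\le\frac{\mu_t\,(A/4+CS)}{\log(t+n_0)}.
\]
Minkowski's inequality and Lemma \ref{lem:ref} give $a_{j'}\le a_j+\chi_{j'}+CS(\mu_j-\mu_{j'})$.

By \eqref{eq:win}, some $j\in(t/2,t]$ has $a_j\le CS\mu_t$. Starting there, repeat the passage from $j$ to $j'$. Each passage at least halves $t-j$, so we reach $t$ after at most $\log_2t\le2\log(t+n_0)$ passages. Adding the inequalities yields $a_t\le(A/2+CS)\mu_t$ for every $t\le T$. Hence $A\le CS$, independently of $T$. Now (i) follows from \eqref{eq:fin}, \eqref{eq:W} and $\mu_t\le Ct^{-1/3}\log(t+1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:track}}
\begin{proof}
We have $\bh_1=0$ and $\be_1=\eta(G(J(\bz_0))-\gtil(\bz_0))$. So $W_1\le\|R(\bz_0)\|^2+\eta^2\sigma^2\le2S^2/\kappa^2$.

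Let $\bg=\eta(G(\bw_k)-G(J(\bx_k)))$. As $J(\bx_k)=\prox_{\eta r}(\Pi(\bx_k))$, we have $\|\bg\|\le(1-\kappa)\|\be_k\|$. The identity $\bq_k-\by_k=\be_k+\bg-\bh_k$ gives
\[
\|\bq_k-\by_k\|^2\le(2\|\be_k\|+\|\bh_k\|)^2\le5(\|\be_k\|^2+\|\bh_k\|^2).
\]
With $\bu=H_k(\by_k)+R(\bq_k)-R(\by_k)$, the updates read
\begin{align*}
\be_{k+1}&=(1-\alpha_k)\be_k-\alpha_k\bg+\Pi(\bx_k)-\Pi(\bx_k+\alpha_k\bh_k)-\alpha_k\zeta_k,\\
\bh_{k+1}&=(1-\alpha_k)\bh_k-\alpha_k\theta_k\bu-\gamma_k\zeta_k.
\end{align*}
Only $\zeta_k$ depends on the current sample, and it is conditionally centered. Since $\Pi$ is $1/\kappa$-Lipschitz, the rest of $\be_{k+1}$ has norm at most $(1-\kappa\alpha_k)\|\be_k\|+\alpha_k\|\bh_k\|/\kappa$. By convexity of the square,
\begin{align*}
\E\|\be_{k+1}\|^2&\le(1-\kappa\alpha_k)\E\|\be_k\|^2+\kappa^{-3}\alpha_k\E\|\bh_k\|^2+\alpha_k^2\nu_k,\\
\E\|\bh_{k+1}\|^2&\le(1-\alpha_k)\E\|\bh_k\|^2+\alpha_k\theta_k^2\E\|\bu\|^2+\gamma_k^2\nu_k.
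\end{align*}
Therefore $W_{k+1}\le(1-\kappa\alpha_k)W_k+2\kappa^{-3}\theta_k^2\alpha_k\E\|\bu\|^2+2\alpha_k^2\nu_k$. To conclude, use $\E\|\bu\|^2\le2a_k^2+10W_k/\kappa^2$ and $20\theta_k^2/\kappa^5\le\kappa/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ref}}
\begin{proof}
Let $\Phi_k(\by)=\by-\gamma_kH_k(\by)=(1-\beta_k)\by+\beta_k\bz_0-\gamma_kR(\by)$. Expanding the square and using \eqref{eq:R} with $\gamma_k\le2\kappa(1-\beta_k)$ shows that $\Phi_k$ is a $(1-\beta_k)$-contraction. As $\|\Phi_k(\bz^\star)-\bz^\star\|\le\beta_kS$, induction gives $\|\bar\by_k-\bz^\star\|\le S+\|\by_j-\bz_0\|$.

Next, $\gamma_kH_k(\bar\by_{k+1})=\Phi_k(\bar\by_k)-\Phi_k(\bar\by_{k+1})$. Contraction and the definition of $H_{k+1}$ give
\[
\|H_{k+1}(\bar\by_{k+1})\|\le(1-\beta_k)\|H_k(\bar\by_k)\|+(\mu_k-\mu_{k+1})(2S+\|\by_j-\bz_0\|).
\]
Telescoping proves the first claim. For $j=1$, put $\Lambda=S/(\kappa\mu_1)\ge2S$. Then $\|H_1(\bar\by_1)\|\le\Lambda\mu_1$. If $\|H_k(\bar\by_k)\|\le\Lambda\mu_k$, the last display is at most $\Lambda(1-\beta_k/2)\mu_k\le\Lambda\mu_{k+1}$.
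\end{proof}

\subsection{Proof of Lemma \ref{lem:comp}}
\begin{proof}
Let $\bu=\by_k-\bar\by_k$ and $\bg=R(\bq_k)-R(\bar\by_k)$. Then $\by_{k+1}-\bar\by_{k+1}=(1-\beta_k)\bu-\gamma_k\bg-\gamma_k\zeta_k$, and
\[
\|(1-\beta_k)\bu-\gamma_k\bg\|^2\le(1-\beta_k)\|\bu\|^2-2\gamma_k\langle\bg,\bu\rangle+\frac{\gamma_k^2}{1-\beta_k}\|\bg\|^2.
\]
By \eqref{eq:R} and Young's inequality, $2\langle\bg,\bu\rangle\ge\kappa\|\bg\|^2-\|\bq_k-\by_k\|^2/\kappa$. Since $\gamma_k/(1-\beta_k)\le\kappa/2$,
\[
\Delta_{k+1}\le(1-\beta_k)\Delta_k-\frac{\kappa\gamma_k}2\E\|\bg\|^2+\frac{5\gamma_k}\kappa W_k+\gamma_k^2\nu_k.
\]
We also have $\chi_k^2\le3\E\|\bg\|^2+15W_k/\kappa^2+3\mu_k^2\Delta_k$. Multiply this by $\kappa\gamma_k/6$, add it to the previous bound, and use $\kappa\gamma_k\mu_k^2/2\le\beta_k/4$.
\end{proof}

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary \ref{cor:gap}]
We use the standard argument that also appears in \cite[Corollary D.2]{KA26}. Let $\bz^+=\bz-\cG(\bz)/L$. The vector $\cG(\bz)-G(\bz)$ is normal to $Z$ at $\bz^+$. For $\bu\in\mathcal U$, it follows that
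\[
\langle G(\bz),\bz-\bu\rangle\le\big(\|G(\bz)\|/L+\|\bz^+-\bu\|\big)\|\cG(\bz)\|.
\]
By Lemma \ref{lem:dir}(a), the factor in parentheses is uniformly bounded over all played points. Theorem \ref{th:main} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:both}]
Choose $t_d$ such that the right-hand side of \eqref{eq:cum} is at most $L^2S^2t^{1/3}$ for all $t\ge t_d$. Build the base sequence from $t_d$ steps of Algorithm \ref{alg:2}, with $\theta_k$ as in (ii), followed by Algorithm \ref{alg:1} started at $\bz_0$.

In the sum in \eqref{eq:avg}, the first part contributes at most $CL^2S^2\min\{t,t_d\}^{1/3}$. The second part contributes only if $t>t_d$, and then at most the right-hand side of \eqref{eq:cum}. Both bounds follow from \eqref{eq:avg} after enlarging $C_d$.
\end{proof}

\section{Technical Results}
\begin{lemma}\label{lem:res}
Under Assumption \ref{as:1}, the relations \eqref{eq:R} hold, and $J$ and $\Pi$ are $1/\kappa$-Lipschitz. Moreover, $\cG$ is $3L$-Lipschitz and $\|\cG(\bz)\|\le\res(\bz)$.
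\end{lemma}
\begin{proof}
The equation $\bw=\Psi_\bx(\bw)$ is equivalent to $\bx-\bw\in\eta F(\bw)$. This gives the first two relations. Let $\Delta$ denote differences between two arguments. Cohypomonotonicity yields
\[
\langle\Delta R,\Delta\bx\rangle=\|\Delta R\|^2+\langle\Delta R,\Delta J\rangle\ge(1-\rho/\eta)\|\Delta R\|^2=\frac{\kappa}{1-\kappa}\|\Delta R\|^2.
\]
The chain $\|\Delta J\|\le\|\Delta\Pi\|\le\|\Delta\bx\|+(1-\kappa)\|\Delta J\|$ proves the claims on $J$ and $\Pi$. The claims on $\cG$ follow from nonexpansiveness of the proximal map and from $\bz=\prox_{r/L}(\bz+\bu/L)$ for $\bu\in\partial r(\bz)$.
\end{proof}

\begin{fact}\label{fact}
If $n_0$ is large enough in terms of $\kappa$, then for both choices of $\theta_k$, the sequence $\mu_k$ is nonincreasing and
\begin{gather*}
\theta_k\mu_k=2\sqrt{\alpha_k},\qquad\beta_k\le\gamma_k\le\kappa\alpha_k/1600,\qquad1+\textstyle\sum_{k\le t}\mu_k\le Ct\mu_t,\\
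\mu_{k+1}\ge(1-\beta_k/2)\mu_k,\qquad\alpha_{k+1}\ge(1-\kappa\alpha_k/4)\alpha_k.
\end{gather*}
For $t/2<j\le t$, we also have $\mu_j\le2\mu_t$ and $\gamma_j\alpha_j\le4\gamma_t\alpha_t$.
\end{fact}
\begin{proof}
We have $\mu_k=2(k+n_0)^{-1/3}/\theta_k$. For $n_0\ge21$, this decreases to zero, so $\mu_k\le1$ once $n_0$ is large. The first line follows from this, $\theta_k\le\kappa/1600$, monotonicity of $\theta_k$, and $\sum_{k\le t}k^{-1/3}\le\frac32t^{2/3}$.

Both $\mu_{k+1}/\mu_k$ and $\alpha_{k+1}/\alpha_k$ are at least $\beta_{k+1}/\beta_k\ge1-\beta_k/2$, which gives the second line. Finally, $t+n_0\le2(j+n_0)$ implies $\mu_j/\mu_t\le2^{1/3}$ and $\gamma_j\alpha_j/(\gamma_t\alpha_t)\le2^{4/3}(1+\frac13\log2)<4$.
\end{proof}
\end{document}
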